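# ONE BATCH OF LABELS: A SHARP EXPONENTIAL-TO-QUADRATIC THRESHOLD FOR WORST-CASE SELECTION OF BINARY CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many extra labels does it take to choose a classifier when every label must be requested in advance? We study a finite library of binary classifiers on a known pool of $N$ items, under zero–one loss and expected regret on the worst-case labeling. Any label-adaptive selector with $B$ labels can be replaced by one batch of $O_\eta(B^2)$ labels whose regret is at most $3+\eta$ times as large, plus $2B/N$. The batch is drawn from the solution of a convex program in the predictions. Both the factor and the exponent are sharp. With the same additive allowance, the batch size needed on the worst library to come within a fixed factor $\kappa$ of the adaptive regret is $2^{\Theta(B)}$ for $1\le\kappa<3$ and $\Theta(B^2)$ for $\kappa>3$. If both selectors may return predictions outside the library, the threshold moves from 3 to 2. For selection within the library, a few more batches do not change the exponent: $r$ batches can require order $B^2/(r\log^3B)$ labels, for $r$ up to order $B/\log^2B$. An additive term of order $B/N$ is unavoidable at subexponential cost, and under Brier loss the cost is exponential for every fixed factor.

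## 1 INTRODUCTION

An audit of several candidate models usually ends with a choice among them. The manuscript *Before Labels* (Anonymous, n.d.) shows that the estimation step of such an audit can be planned from the predictions alone. Its allocation, DOVA, minimizes the largest comparison variance among nonadaptive, design-unbiased audits. The reason is that a binary label multiplies all zero–one loss differences on its item by one common sign. That manuscript leaves biased and label-adaptive procedures open, and it treats selection only as a use of simultaneous intervals.

Selection is where planning ahead looks most costly. An adaptive selector can drop weak candidates and spend its budget where the survivors disagree. If some threshold classifier is known to be perfect, binary search saves exponentially many labels. Without such a promise, the obvious way to remove adaptivity is to request every label that the selector might ever ask for, which turns $B$ labels into $2^B-1$. We ask how much of this cost is necessary when both procedures face the same pool and library and must work for every labeling.

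Our first contribution is a general upper bound. One batch of order $B^2$ labels comes within a factor $3+\eta$ of the worst-case regret of every $B$-label adaptive selector, up to an additive $2B/N$. No structure is assumed of the library, and the batch size depends on neither the library size nor the pool size. The design extends the DOVA objective by optimizing the reference and allowing controlled bias. The common sign is essential: it makes all candidates tie in expectation under uniformly random labels, so a good adaptive selector must attend to all of them there.

Our second contribution shows that the factor 3 marks a real transition. Below it, some libraries require exponentially many labels in one batch. Above it, no fixed tolerance reduces the cost below order $B^2$. For selectors that may return any prediction vector, the same transition occurs at 2.

Our third contribution concerns pilot samples. For selection within the library, the cost remains $B^{2-o(1)}$ with any $B^{o(1)}$ batches. On some libraries, a nearly linear label cost requires nearly $B$ batches.

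## 2 RELATED WORK

**Audits and model selection.** Minimax unbiased estimation on a finite population is studied by Anonymous (n.d.) and Aronow & Lopatto (2026). Sawade et al. (2012), Okanovic et al. (2025) and Kuboyama (2026) develop label-efficient comparisons and selection rules. Our benchmark is the best of all adaptive selectors for the given library, with no unbiasedness requirement.

**Active learning.** Distribution-free results limit the value of queries under arbitrary noise (Kääriäinen, 2006; Feldman, 2009; Hanneke & Yang, 2015). They take the worst case over input distributions, so they do not compare adaptive and planned designs on a given pool. Katz-Samuels et al. (2021) and Price & Zhou (2023) give distribution-dependent guarantees for adaptive algorithms. Median elimination saves a logarithmic factor over uniform allocation among independent arms (Even-Dar et al., 2006). We know of no earlier determination of the largest adaptivity gap for this selection problem.

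**Parallel phenomena.** Adaptivity gaps are studied for linear problems (Heinrich, 2024; Krieg et al., 2024) and for dense graph testing, where there is a quadratic simulation (Goldreich & Trevisan, 2003). The constants 3 and 2 also separate proper from improper density estimation (Bousquet et al., 2019). There they multiply an approximation error, whereas here they multiply an adaptive minimax regret.

**Borrowed tools.** Covering a class by a learner's outputs on all possible answers follows Hopkins et al. (2022). Converting a testing bound into a biased linear estimator is in the spirit of Donoho (1994), and clipped importance weights are standard (Ionides, 2008). Our quadratic example locates a relevant block before resolving it, as Heinrich's examples do. It uses the fact that estimating the best error can be cheaper than learning (Blum & Hu, 2018). Our batch example hides a decision tree in a code, as in Canonne & Gur (2018). It is searched by the method of Kushilevitz & Mansour (1993), with Fourier moments on cosets as in Gopalan et al. (2011).

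## 3 METHOD: A LABEL-FREE DESIGN AND THE LIMITS OF PLANNING

### 3.1 THE FINITE-POOL SELECTION EXPERIMENT

A library is a nonempty set $\mathcal F\subseteq\{0,1\}^N$ of $M$ known prediction vectors. The labels $y_i\in\{0,1\}$ are fixed and unknown. Put $s_i=2y_i-1$. The number of correct predictions of $f$ is its *score* $\langle f,s\rangle$ plus a term that does not depend on $f$.

A *selector* is a randomized procedure that requests labels and returns $\widehat f\in\{0,1\}^N$. It is *proper* if always $\widehat f\in\mathcal F$. Its worst-case regret is

$$\max_{s\in\{-1,1\}^N}\ \frac1N\Big(\max_{f\in\mathcal F}\langle f,s\rangle-\mathbb E\langle\widehat f,s\rangle\Big).\tag{1}$$

All budgets are hard caps. An *$r$-batch* selector requests its labels in $r$ sets, each of which may depend on earlier answers.

Let $\rho(B)$ be the minimum of (1) over proper, fully adaptive selectors with at most $B$ labels. Let $\rho_r(n)$ be the minimum over proper $r$-batch selectors with at most $n$ labels. Write $\bar\rho(B)$ and $\bar\rho_r(n)$ when improper outputs are allowed. These are values of finite games, so the minima are attained. An improper selector can implement an output in $[0,1]^N$ by unbiased rounding.

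### 3.2 ONE BATCH COMPETES WITH EVERY ADAPTIVE SELECTOR

**Theorem 1 (One batch at quadratic cost).** *Let $0<\eta\le1$, $B\ge1$ and $C_\eta=4(20/\eta)^4$. For every library and every $n\ge C_\eta B^2$,*

$$\rho_1(n)\le(3+\eta)\rho(B)+\frac{2B}{N},\qquad \bar\rho_1(n)\le(2+\eta)\bar\rho(B)+\frac{2B}{N}.\tag{2}$$

*If instead $n\ge C_\eta B\log(2M)$, the two bounds hold with factors $2+\eta$ and $1+\eta$.*

**Convex allocation.** Put $t=\eta/20$. The design has a fractional reference $c\in[0,1]^N$ and widths $q_i\ge0$ with sum $Q$. For $x\in\{0,1\}^N$, let $a_i(x)$ be $x_i-c_i$ clipped to $[-q_i,q_i]$. With $0/0=0$, define

$$\beta(x)=\|x-c-a(x)\|_1,\qquad V(x)=\sum_i\frac{a_i(x)^2}{q_i}.$$

Choose $(c,q)$ to attain

$$\Phi=\min_{c,q}\Big\{\max_{f\in\mathcal F}\big[\beta(f)+\tfrac12V(f)\big]+\frac{t^3}{B}Q\Big\}.\tag{3}$$

The bracket equals $\sum_i\min_a\{|f_i-c_i-a|+a^2/(2q_i)\}$, with $a=0$ forced when $q_i=0$. The objective is therefore jointly convex. It is continuous and grows with $Q$, so a minimizer exists.

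Draw $I_1,\dots,I_n$ independently with probabilities $q_i/Q$, request their labels, and compute

$$T(x)=\frac Qn\sum_{j=1}^n\frac{a_{I_j}(x)\,s_{I_j}}{q_{I_j}}.\tag{4}$$

If $Q=0$, set $T=0$. As an estimate of $\langle x-c,s\rangle$, this has bias at most $\beta(x)$. Each draw has the label-free second moment $QV(x)$. With a fixed binary reference and no clipping, $\max_fQV(f)$ is the with-replacement counterpart of the DOVA objective.

**Decision rule.** Given a shortlist $\mathcal L$, the proper rule returns a maximizer of $T$ on $\mathcal L$. The improper rule maximizes $T(x)-tV(x)$ on $\mathcal L$ and returns $c+a(x)$. For the $B\log(2M)$ bound, take $\mathcal L=\mathcal F$. For the $B^2$ bound, take the at most $2^B$ possible outputs of an optimal adaptive selector under one random seed.

The main step of the proof shows that $\Phi/N$ is essentially a lower bound on adaptive regret. Run an adaptive selector on uniformly random labels and record how often it queries each item. Tilting the labels toward one candidate on rarely queried items goes unnoticed. On those items, every candidate must therefore be close to the selector's average output. The query frequencies and the average output then supply a good point of (3). Appendices A.1–A.3 give the details.

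### 3.3 THE FACTOR AND THE EXPONENT ARE BOTH SHARP

For $\kappa\ge1$, let $n_\kappa(B)$ be the least $n$ such that

$$\rho_1(n)\le\kappa\rho(B)+2B/N\quad\text{for every pool and library.}$$

Define $\bar n_\kappa(B)$ in the same way from $\bar\rho_1$ and $\bar\rho$.

**Theorem 2 (Exponential-or-quadratic characterization).** *For fixed $\kappa$, as $B\to\infty$,*

$$n_\kappa(B)=\begin{cases}2^{\Theta(B)},&1\le\kappa<3,\\ \Theta(B^2),&\kappa>3,\end{cases}\qquad \bar n_\kappa(B)=\begin{cases}2^{\Theta(B)},&1\le\kappa<2,\\ \Theta(B^2),&\kappa>2.\end{cases}$$

*The implied constants depend on $\kappa$.*

The factor 3 counts three losses. The best candidate may have an advantage too intricate to learn. It may have a second advantage on items that the batch misses. The chosen candidate may have a defect on such items. Our construction makes one batch pay the sum of these losses, while an adaptive selector pays only about the largest. An improper selector avoids the third by returning the reference on unexamined items.

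**Theorem 3 (Several batches).** *For every $\kappa\ge1$ there is $\gamma>0$ with the following property. For all sufficiently large $B$ and all $1\le r\le\gamma B/\log^2B$, some library satisfies*

$$\rho_r(n)>\kappa\rho(B)+\frac{2B}N\qquad\text{whenever}\quad n\le\frac{\gamma B^2}{r\log^3B}.$$

**Boundary of the quadratic bound.** The additive term reflects the items that the adaptive selector labels outright. Neither this term nor the restriction on the loss can simply be dropped.

**Proposition 4 (Two necessary restrictions).**

1. *For every positive multiple $B$ of 9, some library has $\rho(B)=0$ and $\bar\rho_1(n)\ge B/(36N)$ for all $n\le e^{B/9}/2$.*
2. *For proper selection among forecasts in $\{0,\frac12,1\}^N$ under Brier loss, the analogue of $n_\kappa(B)$ is $2^{\Theta(B)}$ for every fixed $\kappa\ge1$.*

## 4 DESIGN OF THE SEPARATING LIBRARIES

A *cell* is a set of $u$ items, and $\bar s$ denotes a mean of signs. For binary vectors, write $\chi_z(x)=(-1)^{z\cdot x}$. A candidate predicts zero wherever no prediction is specified.

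**The block library.** There are $k$ blocks of $k$ cells each. A candidate is the indicator of any union of cells within one block. Scores are measured in units of $ku$.

**The keyed library.** Let $Z=2^w$, $u=Z^2/2$ and $m\ge2$. The pool has two $Z\times Z$ arrays of items $(j,x)$, with $j\le Z$ and $x\in\mathbb F_2^w$. It also has a cell $(z,v)$ for every nonzero key $z\in\mathbb F_2^w$ and every $v\le m$. For $g\in\{-1,1\}^Z$, candidate $(z,v,g)$ predicts

- $(1+\chi_z(x))/2$ on the first array,
- $(1+g_j\chi_z(x))/2$ on the second array,
- one on cell $(z,v)$.

There are also two *default* candidates: the zero vector and the indicator of both arrays. Subtract half the sum of the array signs from every score and divide by $u$. The defaults then have opposite scores, and $(z,v,g)$ has score

$$\widehat s_0(z)+\frac1Z\sum_{j=1}^Zg_j\widehat s_j(z)+\bar s_{z,v}.\tag{5}$$

Here $\widehat s_0(z)$ is the mean of $s\chi_z$ on the first array, and $\widehat s_j(z)$ is its mean on row $j$ of the second.

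**The parity library.** Let $k\le2^w$ be a power of two and put $d=8krw$. Take a complete $2^w$-ary tree with levels $0,\dots,r-1$. Each node $v$ carries a matrix $A_v\in\mathbb F_2^{w\times d}$, chosen in Appendix A.6. A vector $z\in\mathbb F_2^d$ determines a path from the root by moving from $v$ to the child indexed by $A_vz$. Call $z$ *accepted* if the first $\log_2k$ coordinates of $A_vz$ vanish at the last node of this path.

There are $k$ blocks. Block $b$ consists of the items $(b,x,\pm)$ with $x\in\mathbb F_2^d$. For each block $b$, accepted $z$ and sign $\sigma$, one candidate predicts one exactly on the items $(b,x,\sigma\chi_z(x))$. In units of $2^d$, its score is

$$\bar s_b+\sigma\widehat\theta_b(z),\qquad\text{where }\ \theta_b(x)=\frac{s_{b,x,+}-s_{b,x,-}}2,\quad \widehat\theta_b(z)=\mathbb E_x[\theta_b(x)\chi_z(x)].\tag{6}$$

## 5 DISCUSSION

The results separate two uses of feedback. One is to check a few finalists on items that no planned sample could afford to cover. In the keyed library this saves exponentially many labels. Theorem 1 shows that, up to the additive term, no such saving survives a tolerance above 3. The other use is to find where a good candidate lies before determining which candidate it is. That saving survives every fixed tolerance, and it is at most quadratic.

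Program (3) also has a use of its own. By Lemma 5 below, its value certifies from the predictions alone a worst-case regret that no adaptive selector can avoid.

## 6 LIMITATIONS

The comparison is between worst-case expected regrets. It does not limit adaptive gains on a particular labeling or under a low-noise assumption. The separating libraries are artificial and exponentially large, the constants are not optimized, and we report no experiments.

The sampling design and the $B\log(2M)$ procedure are explicit. The $B^2$ procedure needs a shortlist from an adaptive selector, and we do not claim to compute that shortlist efficiently. We do not determine $n_3$ or $\bar n_2$. Theorem 3 is proved only for proper selection, and we do not claim that its dependence on $r$ is optimal.

## 7 CONCLUSION

For binary classifiers under zero–one loss, requesting all labels in advance costs at most a constant times the square of the adaptive budget, once a regret factor above 3 and an additive $2B/N$ are allowed. A smaller factor can cost exponentially many labels, and a larger factor does not lower the exponent. For improper selectors the dividing factor is 2.

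## AI USE DISCLOSURE

This manuscript, including its proofs, was produced by an AI system and has not been independently reviewed.

## REFERENCES

Anonymous. Before labels: Minimax audits and exact inference for binary classifier comparisons. Research manuscript, n.d.

P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

A. Blum and L. Hu. Active tolerant testing. *COLT*, 2018.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 27, 2018.

D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

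V. Feldman. On the power of membership queries in agnostic learning. *JMLR*, 10, 2009.

O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures & Algorithms*, 23, 2003.

P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, 40, 2011.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

E. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17, 2008.

M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

J. Katz-Samuels, J. Zhang, L. Jain, and K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021.

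D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

T. Kuboyama. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622, 2026.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22, 1993.

P. Okanovic et al. All models are wrong, some are useful: Model selection with limited labels. *AISTATS*, 2025.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

C. Sawade, N. Landwehr, and T. Scheffer. Active comparison of prediction models. *NeurIPS*, 2012.

## A COMPLETE PROOFS

### A.1 A LABEL-FREE LOWER BOUND ON ADAPTIVE REGRET

**Lemma 5.** *For $0<t\le1/5$, the value of (3) satisfies $\Phi\le(1+t)R$, where*

$$R=\frac{N\bar\rho(B)+B/2}{1-4t}.$$

*Proof.* Fix a selector attaining $\bar\rho(B)$ that never repeats a query, and let $S$ be its queried set. For $h\in[-1,1]^N$, let $P_h$ be the law of its seed and transcript when the signs are independent with means $h_i$. Put $p_i=P_0(i\in S)$, so that $\sum_ip_i\le B$.

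*Step 1: regret under random labels.* The event $\{i\in S\}$ does not depend on $s_i$. On its complement, neither does the output. Hence

$$\mathbb E_h\langle\widehat f,s-h\rangle=\sum_i\mathbb E_h\big[\mathbf 1\{i\in S\}(\widehat f_i-\tfrac12)(s_i-h_i)\big]\le\frac12\sum_iP_h(i\in S)\,\mathbb E_h|s_i-h_i|\le\frac B2.$$

Fix $f\in\mathcal F$ and $\omega\in[0,1]^N$, and take $h_i=(2f_i-1)\omega_i$. Since $\mathbb E_h\langle f-\widehat f,s\rangle\le N\bar\rho(B)$,

$$\sum_i\omega_i\,\mathbb E_h|f_i-\widehat f_i|=\mathbb E_h\langle f-\widehat f,h\rangle\le N\bar\rho(B)+B/2.\tag{7}$$

*Step 2: tilts that go unnoticed.* Suppose $\sum_ip_i\omega_i^2\le t^2$. Obtain $h'$ from $h$ by setting to zero the coordinates with $\omega_i>1/2$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_0\|P_{h'})=-\frac12\sum_ip_i\log(1-h_i'^2)\le\frac23t^2.$$

By Pinsker's inequality, $\mathrm{TV}(P_0,P_{h'})\le t/\sqrt3$. The runs under $h'$ and $h$ can be coupled to agree until a coordinate with $\omega_i>1/2$ is queried. That event has probability at most $4t^2$ under $P_0$, and so at most $4t^2+t/\sqrt3$ under $P_{h'}$. Thus

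$$\mathrm{TV}(P_0,P_h)\le2t/\sqrt3+4t^2\le2t.$$

*Step 3: a common reference.* Let $c_i$ be $(\mathbb E_0\widehat f_i-2t)/(1-4t)$ clipped to $[0,1]$. Step 2 gives

$$\mathbb E_h\widehat f_i\ge(1-4t)c_i,\qquad \mathbb E_h(1-\widehat f_i)\ge(1-4t)(1-c_i).$$

Substituting in (7), we obtain for every $f\in\mathcal F$

$$\sum_i\omega_i|f_i-c_i|\le R\qquad\text{whenever }\omega\in[0,1]^N\text{ and }\sum_ip_i\omega_i^2\le t^2.\tag{8}$$

*Step 4: widths.* Put $q_i=Rp_i/t^2$. Given $f$, let $\omega_i=|a_i(f)|/q_i$, with $\omega_i=1$ if $q_i=0$. Treating clipped and unclipped coordinates separately gives

$$\sum_i\omega_i|f_i-c_i|=\beta(f)+V(f),\qquad \sum_ip_i\omega_i^2=t^2V(f)/R.$$

If $V(f)>R$, then (8) applied to $\omega\sqrt{R/V(f)}$ gives $\sqrt{RV(f)}\le R$, a contradiction. So $V(f)\le R$, and (8) applied to $\omega$ gives $\beta(f)+V(f)\le R$. Finally $Q\le RB/t^2$, so the objective of (3) at $(c,q)$ is at most $R+tR$. ∎

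### A.2 SELECTION FROM A SHORTLIST

**Lemma 6.** *Let $0<t\le1/5$. Fix $s$, a best candidate $f^*\in\mathcal F$, and a nonempty shortlist $\mathcal L\subseteq\{0,1\}^N$ of size at most $L$. Let $\delta$ be the Hamming distance from $f^*$ to $\mathcal L$, and suppose $n\ge2t^{-4}B\log(2L)$. The expected score of the improper rule is at least $\langle f^*,s\rangle-\Phi-(1+4t)\delta$. If $\mathcal L\subseteq\mathcal F$, that of the proper rule is at least $\langle f^*,s\rangle-2\Phi-\delta$.*

*Proof.* Use a minimizer of (3). Put $H=\max_{f\in\mathcal F}[\beta(f)+V(f)/2]$ and

$$\xi=\max_{x\in\mathcal L}\big\{|T(x)-\langle a(x),s\rangle|-tV(x)\big\}.$$

If $Q=0$, then $\xi=0$. Otherwise $T(x)$ averages $n$ independent variables with absolute value at most $Q$, mean $\langle a(x),s\rangle$ and second moment $QV(x)$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives, for either sign,

$$\mathbb E\exp\Big(\frac{nt}Q\big[\pm\big(T(x)-\langle a(x),s\rangle\big)-tV(x)\big]\Big)\le1.$$

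Summing over signs and over $\mathcal L$, and applying Jensen's inequality, yields $\mathbb E\xi\le Q\log(2L)/(nt)\le t^3Q/(2B)$. Thus both $H+\mathbb E\xi$ and $H+2\mathbb E\xi$ are at most $\Phi$.

Let $x^*\in\mathcal L$ be at distance $\delta$ from $f^*$. If $\mathcal L\subseteq\mathcal F$, then $|T(x)-\langle x-c,s\rangle|\le H+\xi$ on $\mathcal L$. The proper rule loses at most $2(H+\xi)$ against $x^*$, which loses at most $\delta$ against $f^*$.

If the improper rule chooses $\widehat x$, then

$$\langle a(\widehat x),s\rangle\ge T(\widehat x)-tV(\widehat x)-\xi\ge T(x^*)-tV(x^*)-\xi\ge\langle a(x^*),s\rangle-2tV(x^*)-2\xi.$$

Clipping is a coordinatewise contraction and $|a_i|\le q_i$. Hence $\|a(x^*)-a(f^*)\|_1\le\delta$ and $V(x^*)\le V(f^*)+2\delta$. The output $c+a(\widehat x)$ lies in $[0,1]^N$, and its loss against $f^*$ is at most

$$\beta(f^*)+2tV(f^*)+(1+4t)\delta+2\xi\le H+2\xi+(1+4t)\delta.$$

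Take expectations in both cases. ∎

### A.3 PROOF OF THEOREM 1

For $t=\eta/20$, Lemma 5 gives

$$\Phi\le(1+\eta/3)\big(N\bar\rho(B)+B/2\big).$$

Since $\bar\rho(B)\le\rho(B)$, Lemma 6 with $\mathcal L=\mathcal F$ and $\delta=0$ proves the $B\log(2M)$ statement.

For (2), take an optimal adaptive selector, proper or improper as appropriate. Draw its seed independently of the batch. The seed fixes a binary decision tree of depth at most $B$. Let $\mathcal L$ be the set of its outputs, which has size at most $2^B$ and requires no labels to construct. For a proper selector, $\mathcal L\subseteq\mathcal F$.

On the labeling $y=f^*$, the score lost by any output equals its Hamming distance from $f^*$. The output on that labeling belongs to $\mathcal L$. Therefore $\mathbb E\delta\le N\rho(B)$ in the proper case and $\mathbb E\delta\le N\bar\rho(B)$ in the improper case.

Since $C_\eta B^2\ge2t^{-4}B\log(2^{B+1})$, Lemma 6 applies conditionally on the seed. It gives

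$$N\rho_1(n)\le2\Phi+N\rho(B),\qquad N\bar\rho_1(n)\le\Phi+(1+\eta/5)N\bar\rho(B).$$

The bound on $\Phi$ now gives (2). ∎

### A.4 THE QUADRATIC PART OF THEOREM 2

In every lower bound below, we average regret over a distribution of labelings. We may therefore fix the selector's seed. Throughout, $\alpha>0$ is a small constant.

We use median elimination (Even-Dar et al., 2006) in the following form. Given $k$ Bernoulli arms, $O(k\alpha^{-2}\log(1/\alpha))$ pulls suffice to find, with probability at least $1-\alpha$, an arm whose mean is within $\alpha$ of the largest.

*Adaptive selection in the block library.* The best score in block $b$ is $\mu_b=k^{-1}\sum_j(\bar s_{b,j})_+$, where $j$ ranges over its cells. To pull arm $b$, choose a random cell of that block and average $\lceil\alpha^{-2}\rceil$ random signs from it. Then flip a coin whose bias is the positive part of the average. The arm's mean lies in $[\mu_b,\mu_b+\alpha]$. Median elimination therefore finds a block whose expected value of $\mu_b$ is within $3\alpha$ of the best.

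Next sample $\lceil\alpha^{-2}\rceil$ signs from each cell of that block, and keep the cells with positive average. A wrong decision on a cell costs at most its estimation error divided by $k$, so this step loses at most $\alpha$ in expectation. The regret is at most $4\alpha$ units, with $O_\alpha(k)$ labels.

*One batch.* Choose a block uniformly and give each of its cells an independent uniform common sign. Give all other items sign $-1$. The best score has mean $1/2$. A fixed set of $n$ items meets at most $n/k$ cells of the chosen block on average. Any output, proper or not, earns at most $1/(2k)$ in expectation on each such cell and at most zero elsewhere. Its regret is at least $1/2-n/(2k^2)$, which is at least $1/4$ for $n\le k^2/2$.

Given $\kappa$, take $\alpha=1/(32\kappa)$ and let $k$ be a sufficiently small constant multiple of $B$. Choose $u$ with $2B/(ku)<1/8$. Then $n_\kappa(B)$ and $\bar n_\kappa(B)$ exceed $k^2/2$. Theorem 1 supplies the matching upper bounds above the thresholds. ∎

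### A.5 THE EXPONENTIAL PART OF THEOREM 2

Drawing the seed and requesting every item in the resulting decision tree gives $n_\kappa(B),\bar n_\kappa(B)\le2^B-1$. For the lower bounds, use the keyed library.

*Adaptive selection.* Call a key $z$ *loud* if $|\widehat s_0(z)|\ge\alpha$ or $Z^{-1}\sum_j|\widehat s_j(z)|\ge2\alpha$. In the second case, at least an $\alpha$ fraction of the rows have $|\widehat s_j(z)|\ge\alpha$. The selector proceeds as follows.

1. Take the first array and $\lceil\alpha^{-1}\log(1/\alpha)\rceil$ random rows of the second. In each, estimate all $Z$ coefficients within $\alpha/4$. By Hoeffding's inequality, $O_\alpha(w)$ labels suffice with total failure probability at most $\alpha$.
2. List the nonzero keys that have an estimate of magnitude at least $3\alpha/4$. If the estimates are accurate, Parseval's identity allows at most $4/\alpha^2$ keys from the first array and from each row. If there are more, stop and return any candidate.
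3. Estimate $\bar s_{z,v}$ within $\alpha/4$ for every listed $z$ and every $v$, and do the same for both default scores. This takes $O_{\alpha,m}(1)$ labels with failure probability at most $\alpha$.
4. Give a listed pair $(z,v)$ the value $\widehat s_0(z)+\bar s_{z,v}$, and give a default its score. Return the option with the largest estimated value, completing a pair with a uniformly random $g$.

By (5), the value of a pair is its expected score over $g$. When all estimates are accurate, the returned option has value within $\alpha$ of the best option. That value is at least $-\alpha$, because one default has nonnegative score.

Fix a best candidate. If it is a default, the regret is at most $\alpha$. If its key is not loud, its score is at most $1+3\alpha$ and the regret is at most $1+4\alpha$. If its key is loud, that key is listed except with probability $\alpha$. The regret is then at most $1+\alpha$, since the middle term of (5) is at most one.

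All scores lie in $[-3,3]$, and the exceptional events have total probability at most $3\alpha$. The worst-case expected regret is thus at most $1+22\alpha$ units, with $O_{\alpha,m}(w)$ labels.

*One batch.* Let the labels equal the predictions of a uniformly random candidate $(z,v,g)$. Its score is 3. Fix a set of $n$ items, and reveal $z$ to the selector together with their labels.

The signs $g_j$ of unsampled rows remain uniform. Hence any output has expected contribution at most $n/Z$ from the second array. The sample meets one of the cells $(z,\cdot)$ with probability at most $n/(Z-1)$. Otherwise $v$ remains uniform, and the first array and the cells together contribute, in conditional expectation,

- $1+(2/m-1)=2/m$ for a candidate with key $z$,
- $-1$ for a candidate with another key,
- $0$ for a default,
- at most $1$ for an arbitrary output, since every cell item has nonpositive conditional mean.

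These two parts never contribute more than 2. The regrets of proper and improper selectors are therefore at least

$$3-\frac2m-\frac{3n}{Z-1}\qquad\text{and}\qquad2-\frac{2n}{Z-1}\tag{9}$$

units, respectively.

Given $\kappa$ below the relevant threshold, choose $\alpha$, $1/m$ and $\zeta>0$ so small that the relevant bound in (9), at $n=\zeta(Z-1)$, strictly exceeds $\kappa(1+22\alpha)$. Let $w$ be a sufficiently small constant multiple of $B$. The additive allowance is $2B/u$ units and tends to zero. For large $B$, more than $\zeta(2^w-1)$ labels are therefore necessary. ∎

### A.6 PROOF OF THEOREM 3

Let $D_\alpha\ge1$ be a sufficiently large constant. Put $w=\lceil4\log_2B\rceil$, and let $k$ be the largest power of two for which

$$d=8krw\le B/(D_\alpha\log B).$$

Such a $k$ exists when $\gamma$ is small. Moreover $d>B/(2D_\alpha\log B)$.

**Choosing the tree.** A *witness* for a node $v$ is a formal linear combination of rows of $A_v$ and of its ancestors' matrices that uses at least one row of $A_v$. A subspace $W\subseteq\mathbb F_2^d$ *touches* $v$ if it contains the value of a witness for $v$. We choose the matrices so that:

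- the zero subspace touches no node;
- every subspace of dimension at most $d/2$ touches fewer than $4d$ nodes.

Independent uniform matrices have both properties with positive probability. There are at most $2^{2rw}\le2^{d/4}$ witnesses in total. Witnesses for distinct nodes have independent uniform values, because when the nodes are ordered by depth each uses a row absent from the earlier ones. There are at most $2^{d^2/2}$ subspaces of dimension at most $d/2$. The two properties thus fail with probabilities at most $2^{-3d/4}$ and

$$2^{d^2/2}\big(2^{d/4}\,2^{-d/2}\big)^{4d}=2^{-d^2/2}.$$

We will use one consequence of the definition. Suppose $z$ is uniform subject to fixed values of the parities in $W$, and $W$ does not touch $v$. Conditionally on the path reaching $v$, every nonzero parity of $A_vz$ is unbiased, so $A_vz$ is uniform. In particular, a uniform $z$ is accepted with probability $1/k$.

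**Adaptive selection.** For a block $b$ and a nonempty affine subspace $C=\{z:Az=h\}$, let $\mu_b(C)=\max_{z\in C}|\widehat\theta_b(z)|$. Put $J=\lceil2/\alpha\rceil$. Draw binary vectors $\lambda,x_1,\dots,x_{2J-1}$ independently and uniformly, and set $x_{2J}=A^\top\lambda+x_1+\dots+x_{2J-1}$. Fourier expansion gives

$$\mathbb E\Big[(-1)^{\lambda\cdot h}\prod_{j=1}^{2J}\theta_b(x_j)\Big]=\sum_{z\in C}\widehat\theta_b(z)^{2J}=:F.$$

By Parseval's identity,

$$\mu_b(C)\le F^{1/(2J)}\le\mu_b(C)^{1-1/J}\le\mu_b(C)+1/J.$$

A nonnegative estimate of $F$ within $(\alpha/2)^{2J}$ therefore determines $\mu_b(C)$ within $\alpha$. It costs $O_\alpha(\log(1/\nu))$ labels at failure probability $\nu$.

In each block, traverse the tree one parity at a time. Keep a branch if its estimate is at least $2\alpha$. While the estimates are accurate, every $z$ with $|\widehat\theta_b(z)|\ge3\alpha$ survives. At most $\alpha^{-2}$ branches survive at each of the $rw$ steps, by Parseval's identity. If more survive, stop and return any candidate.

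The largest estimate of a surviving accepted leaf, or zero if there is none, is within $3\alpha$ of $\max_{z\text{ accepted}}|\widehat\theta_b(z)|$. Also estimate $\bar s_b$ within $\alpha$. By (6), the block with the largest estimated sum contains a candidate within $8\alpha$ of the best.

In that block alone, continue the search from its surviving accepted leaves by splitting on the $d$ coordinates and discarding empty sets. Take the surviving point with the largest estimate, or any accepted point if none survives. Choose $\sigma$ by estimating its coefficient within $\alpha$. These steps lose at most $5\alpha$ more.

There are $O_\alpha(krw+d)=O_\alpha(d)$ estimates in total. With $D_\alpha d\log B\le B$ labels, all are accurate with probability at least $1-\alpha$. Scores lie in $[-1,1]$, so the regret is at most $15\alpha$ units.

**Lower bound for $r$ batches.** Draw $z_1,\dots,z_k$ independently and uniformly, and set $s_{b,x,\pm}=\pm\chi_{z_b}(x)$. A candidate has positive score only if it names a block $b$ together with $z_b$, which must be accepted. The best score has mean

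$$1-(1-1/k)^k>0.63.$$

Each label reveals one parity of one $z_b$. Given the answers so far, the $z_b$ are therefore independent and uniform on affine subspaces.

Fix a block $b$. Let $W_j$ be the span of the parities requested from it in batches $1,\dots,j$. Let $\tau$ be the first batch in which its cumulative number of requests exceeds $d/2$, with $\tau=\infty$ if there is none. Both $W_j$ and the events $\{\tau=j\}$, $\{\tau>j\}$ are determined by the answers before batch $j$.

Let $v_0,\dots,v_{r-1}$ be the path of $z_b$. For $0\le j<r$, let $G_j$ be the event that $W_j$ touches none of $v_j,\dots,v_{r-1}$. The event $G_0$ always holds.

For $1\le j<r$, condition on the answers before batch $j$, and suppose $\tau>j$. On $G_{j-1}\setminus G_j$, the path visits a node that is touched by $W_j$ and whose parent is not touched by $W_{j-1}$. There are fewer than $4d$ such nodes. Each is visited with conditional probability at most $2^{-w}$, because the step out of its parent is uniform. Hence

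$$\Pr(G_{j-1}\setminus G_j,\ \tau>j)\le4d\,2^{-w}.\tag{10}$$

Now let $1\le j\le r$. Condition on the answers before batch $j$ and on $v_{r-1}$. If $W_{j-1}$ does not touch this node, then $z_b$ is accepted with conditional probability $1/k$. Thus

$$\Pr(z_b\text{ accepted},\ \tau=j,\ G_{j-1})\le\Pr(\tau=j)/k.$$

Together with (10), this gives

$$\Pr(z_b\text{ accepted},\ \tau\le r)\le\Pr(\tau\le r)/k+4dr\,2^{-w}.$$

At most $2n/d$ blocks receive more than $d/2$ requests. If the output names any other block, it guesses that block's vector correctly with conditional probability at most $2^{-d/2}$. Summing over blocks, the selector's expected score is at most

$$\frac{2n}{kd}+4kdr\,2^{-w}+2^{-d/2}.$$

For $n\le kd/8$ and large $B$, this is below $0.3$. The regret then exceeds $0.3$ units.

Take $\alpha=1/(100\kappa)$. The adaptive regret multiplied by $\kappa$ is at most $0.15$ units, and the allowance of $2B/2^d$ units tends to zero. Finally $kd/8=d^2/(64rw)\ge\gamma B^2/(r\log^3B)$ for small $\gamma$. ∎

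### A.7 PROOF OF PROPOSITION 4

**The additive term.** Put $u=B/9$. By Hoeffding's inequality, a Hamming ball of radius $2u$ contains at most an $e^{-u}$ fraction of $\{0,1\}^{8u}$. Greedy packing gives at least $e^u$ codewords at pairwise distance above $2u$.

The pool has $8u$ key items and one cell for each codeword. The library contains every pattern on the key items with zeros elsewhere. It also contains every codeword together with ones on its own cell.

A codeword candidate can beat all the pattern candidates only if the key labels are at distance less than $u$ from its codeword. At most one codeword qualifies. Reading the key items and that codeword's cell gives zero regret with $9u$ labels.

For one batch, let the key labels be a uniformly random codeword. Give its cell a uniform common sign, and give all other cells sign $-1$. The sample misses the relevant cell with probability at least $1-ne^{-u}$. In that case any output loses at least $u/2$ in expectation, and no output ever beats the best candidate. For $n\le e^u/2$, the regret is at least $u/(4N)=B/(36N)$.

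**Brier loss.** Let $Z=2^w$ and $u=Z^2/2$. Use one $Z\times Z$ array and one cell for each $z\in\mathbb F_2^w$. The library contains the constant forecast $1/2$. For each $z$ it also contains the forecast equal to $(1+\chi_z)/2$ on the array, one on cell $z$, and $1/2$ elsewhere. In units of $u/4$, this forecast improves on the total loss of the constant one by

$$4\widehat s_0(z)+2\bar s_z-3.$$

The improvement is positive only if $\widehat s_0(z)>1/4$.

For $\alpha\le1/16$, an adaptive selector estimates all coefficients within $\alpha$. When these estimates are accurate, at most 256 of them exceed $1/8$, by Parseval's identity. It estimates the cell means of those keys within $\alpha$, stopping if there are too many, and returns the best estimated option, including the constant forecast. With failure probability $\alpha$, this gives regret $O(\alpha)$ units with $O_\alpha(w)$ labels.

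For one batch, label the array by $\chi_z$ for a uniform $z$. Give cell $z$ a uniform common sign, and give the other cells sign $-1$. Forecast $z$ improves by $3$ or $-1$ with equal probability, and every other nonconstant forecast is worse than the constant one. If cell $z$ is unseen, the expected improvement is at most 1, against an optimum of $3/2$. The regret is thus at least $(1-n/Z)/2$ units.

Take $\alpha$ small in terms of $\kappa$, and let $w$ be a small constant multiple of $B$. The allowance of $8B/u$ units tends to zero, so more than $Z/2$ labels are needed. The upper bound $2^B-1$ holds for any loss. ∎
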